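\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\subsection}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\pq}{\mathsf{path}}
\newcommand{\Rt}{\mathrm{Rt}}

\begin{document}
\title{Learning Multitrees and Almost-Trees with Optimal Query and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A path query asks whether one vertex of a hidden directed acyclic graph (DAG) reaches another. Afshar and Goodrich showed that a fixed-degree multitree with $n$ vertices and $a$ roots can be learned with $O(an\log n)$ path queries in $O(a\log n)$ rounds. We show that $\Theta(an+n\log n)$ queries are necessary and sufficient, and that $O(\log n)$ rounds are enough for every $a$. We also determine the optimal number of rounds, up to a constant factor, for every feasible query budget. For example, when $a=\sqrt n$, query-optimal learning takes $\Theta(\log\log n)$ rounds. We then extend their theorem on almost-trees, which have one root and one cross-edge, to any number of roots and cross-edges, again with matching bounds on queries and rounds. Finally, we learn the butterfly network of height $h$ deterministically with an optimal $O(2^{3h/2})$ queries.
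\end{abstract}

\section{Introduction}

Suppose that we know the vertices of a DAG $G=(V,E)$ but none of its edges. We may put \emph{path queries} to an oracle: $\pq(u,v)$ is $1$ if $G$ contains a directed path from $u$ to $v$, and $0$ otherwise. To \emph{learn} $G$ is to recover $E$ from the answers.

The problem arises wherever ancestry is easier to test than direct descent, as in digital phylogenies~\cite{AGMO} and causal networks~\cite{BH}. Such graphs need not be trees. They may have several independent origins, and an object may be derived from more than one parent. We determine what these two features cost. With $n=|V|$, we use two measures:
\begin{itemize}
\item The \emph{query complexity}, $Q(n)$, counts all queries made.
\item The \emph{round complexity}, $R(n)$, counts batches of queries, where each batch is chosen before any of its answers are seen.
\end{itemize}

\subsection{Related Work}
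Wang and Honorio~\cite{WH} learn a rooted tree of degree $d$ with $O(dn\log^2 n)$ expected path queries. For fixed $d$, Afshar, Goodrich, Matias and Osegueda~\cite{AGMO} use $O(n\log n)$ queries in $O(\log n)$ rounds. Roychoudhury and Yadav~\cite{RY} obtain $O(dn\log_d n)$ expected queries, matching a lower bound of Bastide and Groenland~\cite{BG}.

Janardhanan and Reyzin~\cite{JR} learn an almost-tree of height $h$, that is, a rooted tree with one extra edge, with $O(n\log^3n+nh)$ queries. They ask what happens with several extra edges. The work closest to ours is that of Afshar and Goodrich~\cite{AG}, who give the best bounds we know of for multitrees, almost-trees and butterfly networks (see Table~\ref{tab}). They also prove that their query bound for almost-trees is optimal.

Trade-offs between queries and rounds are classical for maximum finding~\cite{Val} and sorting~\cite{AA}. For learning a partition from same-set queries, Black, Mazumdar and Saha~\cite{BMS} give a query-optimal algorithm with $O(\log\log n)$ rounds, and lower bounds for deterministic algorithms. In that problem, randomization gives nearly optimal query complexity in constantly many rounds~\cite{CDS}. Our $\log\log n$ lower bound holds for randomized algorithms.

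\subsection{Our Contributions}
Suppose that $G$ has fixed degree and at most $a$ roots, and that we can spend $O(q)$ queries per vertex, where $q\ge a+\log n$. The number of rounds is governed by
\begin{equation}\label{eq:rho}
\rho=\rho(n,a,q)=\frac{\log n}{\log(2q/\log n)}+\log\Bigl(1+\frac{\log(n/a)}{\log(2q/a)}\Bigr).
\end{equation}
The first term is the price of placing vertices within a tree, and it has the same form as in parallel sorting. The second is the price of finding the roots.

In Section~\ref{sec:multi}, we learn a multitree with $O(qn)$ queries in $O(\rho)$ rounds, whenever $a+\log n\le q\le n$ (Theorem~\ref{thm:multi}). The algorithm of~\cite{AG} treats the roots one at a time and learns the whole tree below each. We find the roots together, divide the vertices among them, and then search once for each missing edge. For $a=\sqrt n$, this saves a factor of $\log n$ in queries and reduces the rounds from $O(\sqrt n\log n)$ to $O(\log\log n)$. We also remove the randomness and a factor of $h^2$ from the bound for butterfly networks (Theorem~\ref{thm:butterfly}).

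In Section~\ref{sec:almost}, we obtain $O(qn)$ queries and $O(\rho)$ rounds for every DAG without transitive edges that has at most $k$ cross-edges and height at most $h$, whenever $h\ge\log n$ and $a+\log n+kh\le q\le n$ (Theorem~\ref{thm:almost}). Almost-trees are the case $a=k=1$.

In Section~\ref{sec:lower}, we prove that all these bounds are optimal up to constant factors, even for randomized algorithms (Theorem~\ref{thm:lower}). The lower bounds for graphs with cross-edges assume $h\ge8\log n$. We do not optimize the dependence on the degree.

\begin{table}[t]
\centering
\caption{Bounds for fixed degree. Rounds are given at the stated query complexity, and $\Lambda=a+\log n+kh$ is assumed to be at most $n$. Otherwise it is optimal to query all pairs in one round.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Class & Cost & Previous~\cite{AG} & This paper\\
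\hline
Multitrees & queries\quad{} & $O(an\log n)$ & $\Theta(an+n\log n)$\\
 & rounds & $O(a\log n)$ & $\Theta\bigl(\frac{\log n}{\log(2+a/\log n)}+\log\log\frac{4n}{a}\bigr)$\\
Almost-trees & queries & $\Theta(n\log n+nh)$\quad{} & the same\\
 & rounds & $O(\log n)$ & $\Theta\bigl(\frac{\log n}{\log(2+h/\log n)}\bigr)$\\
Any $a$ and $k$\quad{} & queries & -- & $\Theta(\Lambda n)$\\
 & rounds & -- & $\Theta(\rho(n,a,\Lambda))$\\
Butterflies & queries & $O(2^{3h/2}h^2)$ & $\Theta(2^{3h/2})$, deterministic\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

Every vertex has total degree at most a constant $d\ge3$, and hidden constants may depend on $d$. Logarithms are to base $2$, and $n$ is sufficiently large. With high probability (w.h.p.) means with probability at least $1-1/n$. An edge $(u,v)$ is \emph{transitive} if some other path leads from $u$ to $v$. No path query detects such an edge, so, as in~\cite{AG,JR,WH}, we assume that there are none. The reachability relation then determines $E$.

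We write $D(v)$ and $A(v)$ for the sets of descendants and ancestors of $v$, both including $v$. A \emph{root} has no parent, and a \emph{leaf} has no child. The \emph{height} is the length of a longest path. A vertex of a set $Y$ is \emph{lowest} (\emph{highest}) in $Y$ if it has no proper descendant (ancestor) in $Y$.

\begin{definition}[forest, cross-edge]
A forest is a DAG in which every vertex has at most one parent, and a tree is a forest with one root. A spanning forest $F$ of $G$ keeps one incoming edge of each non-root vertex. The other edges are cross-edges. Their number, $\sum_v\max(0,\mathrm{indeg}(v)-1)$, does not depend on $F$.
\end{definition}

\begin{definition}[multitree, almost-tree]
A DAG is a multitree if no two distinct directed paths have the same endpoints. It is an almost-tree if it has one root and one cross-edge.
\end{definition}

\begin{definition}[butterfly network]
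The butterfly of height $h$ has a vertex $(j,x)$ for each level $0\le j\le h$ and each $x\in\{0,1\}^h$. It has an edge from $(j-1,x)$ to $(j,y)$ whenever $x$ and $y$ agree outside coordinate $j$. The learner is not told these names.
\end{definition}

\begin{definition}[piece]
A set $W\subseteq V$ is convex if every path between two of its vertices stays in $W$. It is a piece with root $r$ if, in addition, $r\in W\subseteq D(r)$.
\end{definition}

We use two properties of pieces. First, if $s$ is a non-root vertex of a piece $W$, then by convexity any lowest vertex of $(A(s)\cap W)\setminus\{s\}$ is a parent of $s$. Second, let $W$ be convex and let $s_1,s_2,\dots\in W$, with no $s_i$ a descendant of an earlier $s_j$. Then the sets
\begin{equation}\label{eq:parts}
W_i=\bigl(W\cap D(s_i)\bigr)\setminus\bigcup_{j<i}D(s_j)
\end{equation}
are disjoint pieces with roots $s_i$. Indeed, each $D(s)$ and its complement are convex, and intersections of convex sets are convex.

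The procedure in the next lemma is from~\cite{AG}, where its analysis assumes that $Y$ is covered by few paths. That assumption is not needed.

\begin{lemma}\label{lem:extreme}
Let $Y\subseteq V$ be nonempty, and let $M\ge|Y|$ exceed a sufficiently large constant. With $O(M)$ queries in $O(1)$ rounds, we can find a lowest vertex of $Y$ or report failure. Failure has probability at most $M^{-10}$. The same holds for a highest vertex.
\end{lemma}
\begin{proof}
Repeat the following up to four times. Draw $\lceil\sqrt M\rceil$ independent uniform vertices of $Y$, query all pairs of them, and let $y$ be lowest in the sample. Replace $Y$ by the set of proper descendants of $y$ in $Y$. If this set is empty, return $y$. By transitivity, $y$ is then lowest in the original set.

If a vertex has at least $|Y|M^{-1/4}$ proper descendants in $Y$, the sample misses all of them with probability at most $\exp(-M^{1/4})$. So, except with probability $4M\exp(-M^{1/4})\le M^{-10}$, each iteration shrinks $Y$ by a factor greater than $M^{1/4}$, and $Y$ becomes empty. \qed
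\end{proof}

We also need a standard fact about separators.

\begin{lemma}\label{lem:sep}
For every integer $\mu\ge2$, every tree $Z$ has a set of at most $\mu$ vertices, called a $\mu$-separator, whose removal leaves components of size at most $|Z|/\mu$.
\end{lemma}
\begin{proof}
While some vertex has more than $|Z|/\mu$ remaining descendants, put a lowest such vertex in the set and discard its subtree. This happens fewer than $\mu$ times. \qed
\end{proof}

Unless stated otherwise, our algorithms are given an upper bound $a$ on the number of roots and a parameter $q$ with $a+\log n\le q\le n$. We fix $\mu=\lceil\sqrt{2q/\log n}\,\rceil$, so that
\begin{equation}\label{eq:mu}
2\le\mu\le n,\qquad \mu^2\log n\in O(q),\qquad \log_\mu n\in O(\rho).
\end{equation}

\section{Learning Multitrees}\label{sec:multi}

We first learn the roots of a DAG and then a spanning forest. Both steps are used again in Section~\ref{sec:almost}. We then complete the algorithm for multitrees, and finally treat butterfly networks.

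\subsection{Learning the Roots}
Our \textsf{learn-roots} method keeps the set $U$ of vertices that are not descendants of any root found so far. This set is closed under taking ancestors, so a search for a root can be confined to $U$. As $U$ shrinks, we can afford more searches at once. Initially $U=V$.
\begin{enumerate}
\item While $|U|>\sqrt{qn}$, let $x=n/|U|$ and $s=\lceil8q\sqrt x\,\rceil$, and do the following.
\begin{enumerate}
\item Draw $s$ independent uniform vertices of $U$.
\item For each sampled $v$ in parallel, find $A(v)\subseteq U$, and find a highest vertex of $A(v)$ by Lemma~\ref{lem:extreme} with $M=|U|$. This vertex is a root.
\item Find the descendants of these roots in $U$, and remove them from $U$.
\end{enumerate}
\item Query all pairs in $U$. The highest vertices of $U$ are the remaining roots.
\item Query $\pq(r,v)$ for every root $r$ and every $v\in V$.
\end{enumerate}

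\begin{lemma}\label{lem:roots}
In any DAG with at most $a$ roots, \textsf{learn-roots} finds all roots and their descendant sets with $O(qn)$ queries in $O(\rho)$ rounds, with probability $1-O(n^{-2})$. If $a$ is not given, a variant does so with $O(an+n\log n)$ queries in $O(\log n)$ rounds.
\end{lemma}
\begin{proof}
An iteration uses $O(s|U|)$ queries in $O(1)$ rounds. It makes $s\in O(n)$ calls to Lemma~\ref{lem:extreme}, each failing with probability at most $n^{-5}$. If none fails, the new set $U'$ contains no sampled vertex. Since $U'$ is determined by a set of roots, it is one of at most $2^a$ sets fixed before sampling. Hence, if $\varepsilon s\ge4(a+\log n)$, the probability that no call fails and yet $|U'|>\varepsilon|U|$ is at most
\begin{equation}\label{eq:net}
2^ae^{-\varepsilon s}\le n^{-4}.
\end{equation}

Let $\beta=q/(a+\log n)\ge1$ and take $\varepsilon=1/(2\beta\sqrt x)$. Then each iteration raises $x$ to at least $2\beta x^{3/2}$. In particular $x$ doubles, so the costs $O(qn/\sqrt x)$ sum to $O(qn)$. Steps 2 and 3 also cost $O(qn)$.

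After $i\ge1$ iterations, $\log x\ge(3/2)^{i-1}\log(2\beta)$. The loop has ended once $x\ge n/a$, so the number of iterations is
\[
O\Bigl(1+\log\Bigl(1+\frac{\log(n/a)}{\log(2\beta)}\Bigr)\Bigr).
\]
If $a\ge\log n$, then $(2\beta)^2\ge2q/a$. Otherwise $(2\beta)^2\ge2q/\log n$. In both cases the bound is $O(\rho)$.

If $a$ is not given, run the loop while $|U|>\sqrt n$. Start with $s=1$, and double $s$ after each iteration that does not halve $U$. By~\eqref{eq:net} with $\varepsilon=1/2$, we always have $s\le16(a+\log n)$. Each iteration doubles $s$ or halves $U$, so there are $O(\log n)$ iterations. The costs of each kind are bounded by a geometric series with sum $O(an+n\log n)$. \qed
\end{proof}

\subsection{Learning a Spanning Forest}
Number the roots $r_1,r_2,\dots$, and let $V_i=D(r_i)\setminus\bigcup_{j<i}D(r_j)$. These pieces partition $V$, and we learn a spanning tree of each by divide and conquer. Let $\kappa$ be a known upper bound on the number of cross-edges in the graph induced by any piece. For a multitree we may take $\kappa=0$, since a vertex with two parents in a piece has two paths from its root. For a DAG with at most $k$ cross-edges we may take $\kappa=k$.

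As in~\cite{AGMO,AG,RY}, we estimate numbers of descendants by sampling. We use one sample for the whole piece, of a size that does not depend on the size of the piece. For a sufficiently large constant $c$, set
\[
\theta=\lceil c\mu\log(\mu(\kappa+1))\rceil,\qquad t=4d\mu\theta,\qquad K=4d\mu+1.
\]
The method \textsf{split} takes a piece $W$ with root $r$ and size $w>t$.
\begin{enumerate}
\item Choose a uniformly random $t$-element set $X\subseteq W$. Query $\pq(u,x)$ for all $u\in W$ and $x\in X$.
\item While $|X|>d\theta$, take as the next \emph{center} any $s\in W$ with $\theta\le|D(s)\cap X|\le d\theta$, and delete $D(s)$ from $X$. Take $r$ as the last center.
\item Find the descendants and ancestors in $W$ of the centers $s_1,s_2,\dots$, and form the parts $W_i$ of~\eqref{eq:parts}.
\item Find a parent in $W$ of each center other than $r$, by Lemma~\ref{lem:extreme} with $M=w$.
\item If all these parents were found and every $|W_i|\le w/\mu$, return the parents and the parts. Otherwise report failure.
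\end{enumerate}

\begin{lemma}\label{lem:split}
The method \textsf{split} uses $O(tw)$ queries in $O(1)$ rounds and fails with probability at most $\mu^{-2}$. The parts it returns are pieces that partition $W$.
\end{lemma}
\begin{proof}
In step 2, the root has more than $d\theta$ descendants in $X$. Consider a lowest vertex of $W$ with at least $\theta$ descendants in $X$. By convexity, its proper descendants in $W$ are descendants of its children in $W$. So it has at most $1+d(\theta-1)\le d\theta$ descendants in $X$, and a valid choice exists. A chosen center is not $r$. It is also not a descendant of an earlier center, because it reaches a sample that has not been deleted. Thus the parts are pieces that partition $W$. There are at most $K$ of them, and each contains at most $d\theta$ vertices of the original sample. The query and round bounds follow.

To bound the sizes of the parts, we use a uniform convergence argument in the manner of~\cite{VC}. Fix a spanning tree $T$ of $G[W]$, and order $W$ by a preorder traversal of $T$. The subtree of $u$ in $T$ is an interval $I(u)$. A path from $u$ either stays in $T$, or its first cross-edge has its tail in $I(u)$. Hence
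\[
D(u)\cap W=I(u)\cup H(u),
\]
where $H(u)$ is the union of the sets $D(y)\cap W$ over the cross-edges $(x,y)$ of $G[W]$ with $x\in I(u)$. The set $H(u)$ depends only on which tails lie in the interval $I(u)$, so it takes at most $(\kappa+1)^2$ values.

For large $c$ we have $w>t\ge4K\mu$. Cut $W$ into at most $B=8K\mu$ consecutive blocks of size at most $w/(4K\mu)$. For any $u_1,\dots,u_i\in W$ with $i\le K$, consider the set
\[
Z=\bigl(W\cap D(u_i)\bigr)\setminus\bigcup_{j<i}D(u_j).
\]
Its \emph{core} is what remains after deleting every block that contains an endpoint of one of $I(u_1),\dots,I(u_i)$. This deletes at most $w/(2\mu)$ vertices. The core is determined by $i$, the blocks of the $2i$ endpoints, and the sets $H(u_j)$. So there are at most $K(B(\kappa+1))^{2K}$ cores, and this family does not depend on the sample.

If some part has more than $w/\mu$ vertices, then some core has more than $w/(2\mu)$ vertices but at most $d\theta$ samples. The expected number of samples in a core of this size exceeds $2d\theta$. By the Chernoff bound, which also holds for sampling without replacement~\cite{Hoe}, the probability that such a core exists is at most
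\[
K\bigl(B(\kappa+1)\bigr)^{2K}e^{-d\theta/4}\le\frac1{2\mu^2}
\]
for large $c$. Step 4 fails with probability at most $Kw^{-10}\le1/(2\mu^2)$. \qed
\end{proof}

\begin{theorem}\label{thm:forest}
Suppose that $\kappa\le q/\log n$. Given the pieces $V_i$, we can learn a spanning forest $F$ of $G$, consisting of one tree $T_i$ on each $V_i$, with $O(qn)$ queries in $O(\log_\mu n)$ rounds, with probability at least $1-n^{-2}$.
\end{theorem}
\begin{proof}
We work in phases, treating all current pieces in parallel. A piece of size at most $t$ is finished by querying all its pairs and giving each non-root vertex a parent in the piece. On a larger piece we run \textsf{split}. If it succeeds, we record the parents and replace the piece by its parts. Otherwise we keep the piece. In the end, each vertex of $V_i\setminus\{r_i\}$ has received exactly one parent, which lies in $V_i$.

Let $L=\lceil\log_\mu n\rceil$ and fix a vertex $v$. After at most $L$ successes, the piece containing $v$ has size at most $t$. By Lemma~\ref{lem:split}, the probability that the piece containing $v$ fails in at least $4L$ of the first $5L$ phases is at most $2^{5L}\mu^{-8L}\le n^{-3}$. So all pieces are finished within $5L+1$ phases, with probability at least $1-n^{-2}$.

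A phase costs $O(tn)$ queries. Since $\kappa\le\mu^2$, we have $t\in O(\mu^2\log\mu)$. The total is $O(\mu^2n\log n)$, which is $O(qn)$ by~\eqref{eq:mu}. \qed
\end{proof}

\subsection{Multitrees of Arbitrary Height}
Let $G$ be a multitree. After \textsf{learn-roots}, we know the set $\Rt(v)=\{i:v\in D(r_i)\}$ for every $v$. Note that $v\in V_i$ if and only if $i=\min\Rt(v)$. These sets tell us whether a parent is missing, and where to look for it.

\begin{lemma}\label{lem:missing}
Let $v$ be a non-root vertex, and let $\Pi$ be a set of parents of $v$ that includes its parent in $F$. Let $J=\Rt(v)\setminus\bigcup_{p\in\Pi}\Rt(p)$. If $J$ is empty, then $\Pi$ contains all parents of $v$. Otherwise, for $i=\min J$, there is a parent $p\in V_i\setminus\Pi$ of $v$, and $A(v)\cap V_i$ is the path from $r_i$ to $p$ in $T_i$.
\end{lemma}
\begin{proof}
Each root has at most one path to $v$. So the nonempty sets $\Rt(p)$, over the parents $p$ of $v$, partition $\Rt(v)$. Thus $J$ is the union of these sets over the parents outside $\Pi$, which gives the first claim. For the second, the parent $p$ with $i\in\Rt(p)$ has $\min\Rt(p)=i$, so $p\in V_i$. The parent in $F$ accounts for $\min\Rt(v)$, so $v\notin V_i$. Every vertex of $A(v)\cap V_i$ lies on the unique path from $r_i$ to $v$, and this path follows $T_i$ to $p$. \qed
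\end{proof}

\begin{theorem}\label{thm:multi}
For every $q$ with $a+\log n\le q\le n$, a fixed-degree multitree with at most $a$ roots can be learned with $Q(n)\in O(qn)$ and $R(n)\in O(\rho(n,a,q))$ w.h.p. Without knowledge of $a$, it can be learned with $Q(n)\in O(an+n\log n)$ and $R(n)\in O(\log n)$ w.h.p.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:roots}, and then Theorem~\ref{thm:forest} with $\kappa=0$. Next, for all non-root vertices $v$ in parallel, find the missing parents of $v$ one at a time, using Lemma~\ref{lem:missing}.

To find the parent $p$ in $T_i$, keep a connected subtree $Z$ of $T_i$ that contains $p$, starting with $Z=T_i$. The top vertex of $Z$ reaches $v$. Take a $\mu$-separator $S$ of $Z$, and query $\pq(u,v)$ for all $u\in S$ and all their children in $Z$. Among the queried vertices and the top of $Z$, let $u^*$ be the deepest one that reaches $v$. It lies on the path to $p$. If $u^*\in S$, then none of its children in $Z$ reaches $v$, so $p=u^*$. Otherwise, the path from $u^*$ to $p$ avoids $S$, and we replace $Z$ by the component of $Z-S$ containing $u^*$.

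A search takes $O(\log_\mu n)$ rounds of $O(\mu)$ queries, and each vertex needs fewer than $d$ searches. The first claim follows from~\eqref{eq:mu}.

If $a$ is unknown, the variant in Lemma~\ref{lem:roots} finds it. We then continue with $q=a+\log n$, or query all pairs if this value exceeds $n$. \qed
\end{proof}

\subsection{Butterfly Networks}
Afshar and Goodrich~\cite{AG} cover the two halves of the butterfly by the trees of randomly chosen leaves and roots. We choose these leaves and roots deterministically. We also peel off the levels from the outside in, so that most of the trees have to be searched for in only a few levels.

We use the top-down tree method of~\cite{AG} in the following form. Suppose that a convex set of $s$ vertices induces $b$ binary trees of height at most $h$. Then it can be learned deterministically with $O(s(b+h))$ queries. Indeed, one scan finds a highest vertex, by moving to each scanned vertex that reaches the current one, and a second scan finds its descendants. Doing this $b$ times separates the trees. Deleting a root leaves at most two trees, so each further depth costs $O(s)$ in total. The same holds with all edges reversed.

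\begin{theorem}\label{thm:butterfly}
The butterfly of height $h$ can be learned deterministically with $O(2^{3h/2})=O((n/\log n)^{3/2})$ path queries.
\end{theorem}
\begin{proof}
Let $N=2^h$. Find a root $r$ and learn the complete binary tree on $D(r)$, using $O(hN)$ queries. A vertex $(j,x)$ reaches exactly the leaves whose first $j$ coordinates agree with $x$. The $2^j$ vertices of $D(r)$ on level $j$ realize all such prefixes. Let $L_j$ contain one leaf below each of them. Then every vertex on level $j$ has a descendant in $L_j$. Symmetrically, we obtain a set $L'_j$ of $2^j$ roots such that every vertex on level $h-j$ has an ancestor in $L'_j$.

We run stages $j=0,\dots,\lceil h/2\rceil-1$. Stage $j$ starts knowing the union $U_j$ of levels $j,\dots,h-j$, where $U_0=V$. For each $l\in L_{j+1}$, find $A(l)\cap U_j$ with $|U_j|=(h-2j+1)N$ queries. This convex set has fewer than $2^{h-j+1}$ vertices and induces $2^j$ reversed complete binary trees. We learn it with $O(N+h2^{h-j})$ queries.

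Every edge from level $j$ to level $j+1$ lies in one of these sets, and their highest vertices together form level $j$. In the same way, $L'_{j+1}$ yields level $h-j$ and the edges into it. So we know $U_{j+1}$, and after the last stage we know all edges. The total cost is
\[
\sum_{0\le j<h/2}O\bigl(2^j(h-2j+1)N+hN\bigr)=O(2^{h/2}N+h^2N)=O(2^{3h/2}).
\]
This is $O((n/\log n)^{3/2})$, since $n=(h+1)2^h$. \qed
\end{proof}

\section{Parallel Learning of Almost-trees and General DAGs}\label{sec:almost}

Now let $G$ have at most $a$ roots and at most $k$ cross-edges, and suppose that $q\ge a+(k+1)\log n$. Lemma~\ref{lem:roots} and Theorem~\ref{thm:forest}, with $\kappa=k$, give a spanning forest $F$. Unlike the spanning tree algorithm of~\cite{AG}, this does not require a constant bound on the number of paths to a vertex. The sets $\Rt(v)$ no longer reveal missing parents, so we learn every set $A(v)$ instead.

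\subsection{Learning the Cross-edges}
Call $x\in A(v)\setminus\{v\}$ a \emph{tip} of $v$ if no child of $x$ in $F$ belongs to $A(v)$. A path from a tip to $v$ must start with a cross-edge, so at most $k$ vertices of $G$ are tips at all. The set $A(v)$ consists of the $F$-ancestors of $v$ and of its tips. Therefore, if $G$ has height at most $h$,
\begin{equation}\label{eq:P}
P:=\sum_{v\in V}|A(v)|\le(k+1)(h+1)n.
\end{equation}

Searching separately for each tip of each vertex would take up to $kn$ searches. We first find the tips that are shared by many vertices, after which $O(n)$ searches remain. The method \textsf{learn-ancestors} keeps, for each $v$, a set $Y_v$ of known ancestors and a set $N_v$ of known non-ancestors. A positive answer to $\pq(u,v)$ adds all $F$-ancestors of $u$ to $Y_v$. A negative answer adds all $F$-descendants of $u$ to $N_v$. Initially $Y_v$ is the set of $F$-ancestors of $v$, and $N_v$ is empty.
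\begin{enumerate}
\item Draw $\lceil q\rceil$ independent uniform vertices, and find the ancestors of each with $n$ queries. Let $S_0$ be the set of all their tips.
\item Query $\pq(x,v)$ for all $x\in S_0$ and $v\in V$.
\item For all $v$ in parallel, repeat the following \emph{stage} until $Y_v\cup N_v=V$. For each component $Z$ of $F-(Y_v\cup N_v)$ in parallel, query $\pq(z,v)$, where $z$ is the top vertex of $Z$. If the answer is positive, query $\pq(u,v)$ for all $u$ in a $\mu$-separator of $Z$.
\end{enumerate}

\begin{lemma}\label{lem:anc}
The method \textsf{learn-ancestors} finds every $A(v)$ in $O(\log_\mu n)$ rounds. With probability at least $1-n^{-3}$, it uses $O(qn+P)$ queries.
\end{lemma}
\begin{proof}
We always have $Y_v\subseteq A(v)$ and $N_v\cap A(v)=\emptyset$, so in the end $Y_v=A(v)$. A stage either removes a component or breaks it into components that are smaller by a factor of at least $\mu$. This gives the round bound. Steps 1 and 2 cost $O(qn)$ queries, since $|S_0|\le k\le q$.

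Let $\ell_v$ be the number of tips of $v$ outside $S_0$. A vertex that is a tip of more than $4n(\ln n)/q$ vertices is missing from $S_0$ with probability at most $n^{-4}$. So, with probability at least $1-n^{-3}$,
\[
\sum_v\ell_v\le 4kn(\ln n)/q\le4n.
\]

Fix $v$. Since $N_v$ is closed under $F$-descendants, the top of a component is a root or has its $F$-parent in $Y_v$. No vertex is a top twice. Hence at most $a+d|A(v)|$ queries are made to tops.

Since $Y_v$ is closed under $F$-ancestors, no top is a proper $F$-ancestor of another top of the same stage. Their subtrees in $F$ are therefore disjoint. If a top $z$ answers positively, take a deepest vertex $x$ of $A(v)$ in its subtree. At the start of the stage $z\notin Y_v$, and hence $x\notin Y_v$. So $x\ne v$, and $x$ is a tip of $v$ that is not in $S_0$. Thus at most $\ell_v$ separators are queried for $v$ in each stage.

Altogether, step 3 costs $O(an+P+\mu n\log_\mu n)$ queries, which is $O(qn+P)$ by~\eqref{eq:mu}. \qed
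\end{proof}

\begin{theorem}\label{thm:almost}
Let $G$ be a fixed-degree DAG without transitive edges, with at most $a$ roots, at most $k$ cross-edges, and height at most $h$. Given $a$, $k$, and any $q$ with $a+(k+1)\log n\le q\le n$, we can learn $G$ with $Q(n)\in O(qn+khn)$ and $R(n)\in O(\rho(n,a,q))$ w.h.p. In particular, $Q(n)\in O(qn)$ whenever $h\ge\log n$ and $a+\log n+kh\le q\le n$.
\end{theorem}
\begin{proof}
Learn $F$ by Lemma~\ref{lem:roots} and Theorem~\ref{thm:forest}. If $k=0$, then $G=F$. Otherwise $P\in O(khn)$ by~\eqref{eq:P}, and Lemma~\ref{lem:anc} gives the reachability relation, which determines $E$. \qed
\end{proof}

Taking $a=k=1$ and $q\in\Theta(\log n)$ recovers the almost-tree theorem of~\cite{AG}. If the bound $h$ is known, taking $q\in\Theta(h+\log n)$ keeps the same query complexity and uses $O(\log n/\log(2+h/\log n))$ rounds.

\section{Lower Bounds}\label{sec:lower}

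In this section, an algorithm \emph{learns} a class with $Q$ queries in $R\ge1$ rounds if, on every graph of the class, it outputs the graph within these limits with probability at least $1/2$. By Markov's inequality, our bounds also apply to expected costs. Against a fixed input distribution, we may fix the random bits and stop the algorithm at its limits. So we may assume that it is deterministic, respects the limits on every sequence of answers, and succeeds with probability at least $1/2$ over the input.

The \emph{balanced tree} on $s$ vertices has the edges $(\lfloor j/2\rfloor,j)$ for $2\le j\le s$. It has degree at most $3$, height at most $\log s$, and $\lceil s/2\rceil$ leaves.

\subsection{Placing Vertices}
We start with two counting bounds. A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{lemma}\label{lem:count}
Let $\pi$ be a uniformly random injection from $\{1,\dots,t\}$ to an $m$-element set. Suppose that a deterministic algorithm finds $\pi$ with probability at least $1/2$, asking at most $Q$ questions ``is $\pi(i)\in S$?'' in $R$ rounds, with $S$ taken from a family $\mathcal S$.
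\begin{enumerate}
\item[(a)] If all sets in $\mathcal S$ have size at most $s$, then $1+Q/t\ge m/(2e^2s)$.
\item[(b)] If $\mathcal S$ is laminar, then $(1+Q/(tR))^R\ge m/(2e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at least $(m!)^{t/m}\ge(m/e)^t$ injections, so the algorithm must have at least $(m/(2e))^t$ distinct transcripts.

(a) A transcript is determined by the positions of the questions that receive the first positive answer for their index $i$, together with the value of $\pi(i)$ within the set asked there. So the number of transcripts is at most
\[
\sum_{j\le t}\binom Qj s^j\le\binom{Q+t}{t}s^t\le\bigl(es(1+Q/t)\bigr)^t.
\]

(b) Suppose that round $j$ asks $q_{ij}$ questions about $i$. Their answers are determined by the smallest set asked that contains $\pi(i)$, if there is one. So the round has at most $\prod_i(1+q_{ij})$ outcomes. Walk down the decision tree, choosing uniformly among the possible outcomes of each round. By the inequality of arithmetic and geometric means, each transcript is reached with probability at least
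\[
\prod_{i,j}(1+q_{ij})^{-1}\ge(1+Q/(tR))^{-tR}.
\]
Hence there are at most $(1+Q/(tR))^{tR}$ transcripts. \qed
\end{proof}

Let $\mathcal F(n,a)$, for $1\le a\le n$, be the class of $n$-vertex forests with at most $a$ roots, degree at most $3$, and height at most $1+\log n$.

\begin{lemma}\label{lem:place}
Learning $\mathcal F(n,a)$ takes $\Omega(an+n\log n)$ queries. With at most $qn$ queries, where $q\ge\log n$, it takes $\Omega(\log n/\log(2q/\log n))$ rounds.
\end{lemma}
\begin{proof}
Let $t=\lfloor n/3\rfloor$ and $a'=\min(a,t)$. Fix $a'$ balanced trees of nearly equal sizes, on $n-t$ vertices in total. They have $m\ge n/3$ leaves. Call the other vertices $1,\dots,t$, and make $i$ a child of the leaf $\pi(i)$, for a random injection $\pi$. The only queries whose answers depend on $\pi$ are those of the form $\pq(u,i)$ with $u$ in a fixed tree. Such a query asks whether $\pi(i)$ is a leaf below $u$. These sets of leaves are laminar and have size at most $2n/a'$.

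Lemma~\ref{lem:count}(a) gives $Q+t\in\Omega(an)$. Lemma~\ref{lem:count}(b) gives
\[
e^{Q/t}\ge(1+Q/(tR))^R\ge n/(6e)\ge\sqrt n.
\]
So $Q\in\Omega(n\log n)$, and the first claim follows. Now let $Q\le qn$, and put $y=(\log n)/R$ and $\lambda=2q/\log n\ge2$. As $t\ge n/4$, the displayed inequality gives $1+2\lambda y\ge2^{y/2}$. Hence $y\in O(\log\lambda)$. \qed
\end{proof}

\subsection{Finding Roots}
For the second term of $\rho$, we hide small trees among larger ones, so that each round uncovers only one scale. Doubly exponentially shrinking scales are also used in the deterministic lower bounds of~\cite{Val,BMS}. Against a random input, an algorithm may find some small trees early and then use what it learns. We handle this by a union bound over the set of trees found early.

\begin{lemma}\label{lem:loglog}
Let $q\ge a\ge\log n$. Learning $\mathcal F(n,a)$ with at most $qn$ queries takes $\Omega\bigl(\log\bigl(1+\frac{\log(n/a)}{\log(2q/a)}\bigr)\bigr)$ rounds.
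\end{lemma}
\begin{proof}
Suppose that $R$ rounds suffice. Let $N=n/a$, $\gamma=2q/a$ and $L=R+2$. The claim is immediate if $N<4$ or $L>a$, so assume neither. Add a final round in which the algorithm queries the edges it outputs, of which we may assume there are at most $n$. It now makes at most $2qn$ queries in $L-1$ rounds. Set
\[
b=\lfloor a/L\rfloor,\qquad\Gamma=64\gamma L^22^{10L^2}\log N,\qquad x_i=\Gamma^{2^{i-1}-1},\qquad m_i=\lfloor N/x_i\rfloor.
\]
Then $b\ge a/(2L)$ and $x_{i+1}=\Gamma x_i^2$. We will show that $x_L>N/2$. Suppose not. Then $m_i\ge2$ and $m_i\ge N/(2x_i)$ for all $i\le L$.

Build a forest with \emph{layers} $1,\dots,L$, where layer $i$ consists of $b$ balanced trees on $m_i$ vertices each. This uses at most $n$ vertices. Enlarge one balanced tree of layer $1$ to bring the total to $n$, and assign the labels in $V$ to the vertices uniformly at random. A query \emph{hits} a tree if it consists of two distinct vertices of that tree and its true answer is positive.

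Fix $i<L$ and a set $J$ of at most $b/2$ trees from layers $i,\dots,L$. Condition on the labels of the trees in $J$ and of the layers before $i$. Simulate the algorithm, answering truthfully inside these trees and negatively on all other pairs of distinct vertices. Let $X(i,J)$ be the set of queries in the first $i$ rounds of this simulation. Under our conditioning, it is a fixed set of at most $2qn$ pairs.

Now expose, one tree at a time, the labels of the trees outside $J$ in the layers after $i$. At least $b/2$ trees of layer $i$ are never exposed, and they hold at least $bm_i/2\ge n/(8Lx_i)$ labels. So a given pair of vertices in the next tree receives a given pair of labels with probability at most $(8Lx_i/n)^2$. That tree has at most $m_{i+1}\log N$ pairs consisting of a vertex and a proper descendant. Whatever was exposed before, $X(i,J)$ hits it with probability at most
\[
2qn\cdot\frac{N\log N}{x_{i+1}}\cdot\frac{64L^2x_i^2}{n^2}=2^{-10L^2}.
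\]
There are at most $Lb$ such trees. Hence $X(i,J)$ hits $b/(2L)$ or more of them with probability at most $2^{Lb}\,2^{-10L^2\cdot b/(2L)}=2^{-4Lb}$. There are at most $L2^{Lb}$ choices of $(i,J)$. So, with probability greater than $1/2$, this happens for none of them. Fix such a labeling.

Let $J_i$ be the set of trees in the layers after $i$ that are hit in the first $i$ rounds of the real run. We claim that $|J_i|\le ib/(2L)$ for all $i<L$. This holds for $J_0=\emptyset$. Suppose that it holds for $i-1$, so that $|J_{i-1}|\le b/2$. Every hit in the first $i-1$ rounds is in a layer before $i$ or in a tree of $J_{i-1}$. So the simulation for $(i,J_{i-1})$ gives the true answers in these rounds, and $X(i,J_{i-1})$ is the real set of queries of the first $i$ rounds. Thus $|J_i|\le|J_{i-1}|+b/(2L)$, which proves the claim.

In particular, $|J_{L-1}|<b$, so some tree of layer $L$ is never hit. Its edges are then missing from the output. This contradicts the success probability, so $x_L>N/2$.

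It follows that $\Gamma^{2^{L-1}}>N$, and therefore
\[
\log N\in O\bigl(2^L(\log\gamma+L^2+\log\log N)\bigr).
\]
Whichever of the three terms is largest, we get $\log N/\log\gamma\in O(8^L)$. Since $L\le3R$, the lemma follows. \qed
\end{proof}

\subsection{Optimality}
We now collect the bounds. The construction in part (b) joins several copies of the caterpillar of Janardhanan and Reyzin~\cite{JR}.

\begin{theorem}\label{thm:lower}
The following hold for randomized algorithms.
\begin{enumerate}
\item[(a)] Learning $\mathcal F(n,a)$ takes $\Omega(an+n\log n)$ queries. For $q\ge a+\log n$, learning it with $O(qn)$ queries takes $\Omega(\rho(n,a,q))$ rounds.
\item[(b)] Let $k\ge1$ and $h\ge8\log n$. Learning DAGs with one root, degree at most $3$, no transitive edges, at most $k$ cross-edges and height at most $h$ takes $\Omega(n\min(n,kh))$ queries.
\item[(c)] Learning the butterfly of height $h$ takes $\Omega(2^{3h/2})$ queries.
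\end{enumerate}
\end{theorem}
\begin{proof}
(a) Increasing $q$ by a constant factor changes $\rho$ by at most a constant factor, so we may assume at most $qn$ queries. Lemma~\ref{lem:place} gives the query bound and the first term of~\eqref{eq:rho}. If $a\ge\log n$, Lemma~\ref{lem:loglog} gives the second term. If $a<\log n$, the second term is at most a constant times the first.

(b) Let $\ell=\min(\lfloor h/2\rfloor,\lfloor n/12\rfloor)$ and $k'=\min(k,\lfloor n/(12\ell)\rfloor)$. Then $k'\ell\in\Omega(\min(n,kh))$. Start with a balanced tree on $2k'-1$ vertices. Below each of its $k'$ leaves, hang a path of $\ell$ vertices, and give each path vertex an extra child, called a \emph{leg}. Join the ends of the paths, one to one, to the sources of a reversed balanced tree on $2k'-1$ vertices. This uses at most $6k'\ell\le n/2$ vertices. Arrange the others in a balanced tree $T$, and make its root a child of the sink of the reversed tree. Finally, add one edge from a uniformly random leg $x$ to a uniformly random leaf $y$ of $T$.

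The graph has degree at most $3$, exactly $k'$ cross-edges, and height at most $\ell+3\log n+2\le h$. No parent of a vertex reaches another parent of that vertex, so no edge is transitive. Every proper ancestor of $x$ reaches $y$ even without the random edge, so this edge changes only the answer to $\pq(x,y)$. A deterministic algorithm with $Q$ queries is therefore correct for at most $Q+1$ choices of $(x,y)$. There are at least $k'\ell n/4$ choices, so $Q\in\Omega(k'\ell n)$.

(c) Fix the labels outside level $\lfloor h/2\rfloor$, and assign the $2^h$ labels of that level by a random bijection. Distinct vertices of that level do not reach each other. Every other vertex has at most $2^{\lceil h/2\rceil}$ ancestors or descendants on that level. Apply Lemma~\ref{lem:count}(a) with $t=m=2^h$ and $s=2^{\lceil h/2\rceil}$. \qed
\end{proof}

The forests in part (a) are multitrees and have no cross-edges. So part (a) matches Theorem~\ref{thm:multi}, parts (a) and (b) match the bounds of Theorem~\ref{thm:almost} for $h\ge8\log n$ and $q\ge a+\log n+kh$, and part (c) matches Theorem~\ref{thm:butterfly}. The round bound also holds for almost-trees with exactly one cross-edge. To see this, take $a=1$ in Lemma~\ref{lem:place}, and place above the root a fixed graph on four vertices that consists of two paths of length two with common endpoints.

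\end{document}
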